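# How Many Heads Does Conjoint Attention Need on Real Features?

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine, up to a constant factor, how many heads a graph attention layer needs to separate all neighborhoods with real-valued features. He, Ong and Bai compared their Conjoint Attention (CA) layers with the 1-WL test for countable feature spaces and left the uncountable case open. For neighborhoods of at most $n$ nodes, features in a bounded region of $\mathbb R^d$, and heads of width $w$, we prove that
$$\Theta\!\left(n+\frac{nd}{w}+d\sqrt n\right)$$
heads are necessary and sufficient. The best earlier guarantee known to us comes from the finite witness theorem and uses on the order of $nd$ heads. For wide heads, our bound is smaller by a factor of order $\min\{d,\sqrt n\}$. The lower bound is an explicit construction. The upper bound uses the Ax–Schanuel theorem and allows arbitrary structural interventions.

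## 1 Introduction

Attention-based graph neural networks (GNNs) [2] represent a node by several weighted means of the features around it, one for each head. Graph conjoint attention networks (CATs), introduced by He, Ong and Bai [1], let the weights also depend on structural interventions learned outside the network. The usual benchmark for such models is the 1-dimensional Weisfeiler–Lehman (1-WL) test [3, 4]. A layer matches one round of the test if its output determines the central feature and the multiset of features in the neighborhood.

The analysis in [1] describes the neighborhoods that conjoint attention confuses for every feature map, and argues that a degree-dependent self term restores the power of the 1-WL test. It leaves two questions. First, it assumes a countable feature space. The authors list this as a limitation and suggest adding other types of aggregators for real features. Second, it allows an arbitrary feature map, whereas the layer uses a linear one. It therefore does not say how large an actual layer must be.

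We answer both questions. Our contributions are as follows.

- We prove that order $d\sqrt n$ heads are necessary, however wide they are. This obstruction is in addition to those given by counting dimensions.
- We prove that $32(n+d\sqrt n)$ generic softmax-weighted means determine every probability measure with at most $n$ atoms in $\mathbb R^d$.
- We deduce the optimal order of the number of heads for both CA strategies, for all $n\ge3$, $d$ and $w$. As a consequence, CATs match the 1-WL test on real features without any other type of aggregator.

## 2 Related works

Results on injective aggregation can be grouped by the feature space they allow.

**Countable features.** Injective aggregation gives the power of the 1-WL test [3, 4]. With analytic activations, one real feature per node is enough [10, 12]. Zhang and Xie [5] showed that attention loses the size of a neighborhood and proposed ways to restore it. The analysis in [1] carries their approach over to structural interventions. Injectivity of attention on a finite vocabulary is proved in [15], and head counts for Boolean tasks are studied in [16, 17].

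**Real features.** A continuous injective aggregator needs $n$ outputs for $n$ scalars [6, 7], and $nd$ outputs for $n$ vectors [8]; see also [13]. Conversely, $2nd+1$ generic polynomial or neural features suffice for multisets, and $2n(d+1)+1$ suffice for weighted multisets [9, 10]. These bounds follow from the finite witness theorem, by which $2D+1$ generic analytic measurements identify $D$ parameters [9, 10, 11, 14]. Applied to attention, it counts each head as one measurement and gives order $nd$ heads.

**Sources of our techniques.** Our lower bound adapts the convolution construction of discrete tomography [18, 19], using it to double an order of vanishing. The strategy of showing that a collision imposes too many relations on generic directions also appears in [18]. Our upper bound uses Ax's theorem [20], the exponential derivations of Wilkie and Kirby [21], and a standard valuation argument from tropical geometry [23]. Marcotte and Bruna [22] have applied Ax's theorem to a different problem about attention, namely interpolation by deep networks.

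## 3 Graph conjoint attention networks

In this section, we recall the CA layer and identify the information that it can retain.

### 3.1 Notations and preliminaries

Features lie in a bounded set $\Omega\subset\mathbb R^d$ with nonempty interior. The set $\mathcal N_i$ consists of node $i$ and its neighbors, and $|\mathcal N_i|\le n$. For a fixed node $i$, write $c=x_i$ for its feature and $X$ for the multiset of the $x_j$, $j\in\mathcal N_i$. The structural interventions $\mathbf C_{ij}$ are arbitrary real numbers. They enter through the scores
$$s_j=\frac{\exp(\mathbf C_{ij})}{\sum_{l\in\mathcal N_i}\exp(\mathbf C_{il})}.$$
We put
$$\mu_X=\frac1{|X|}\sum_j\delta_{x_j},\qquad \mu_s=\sum_js_j\delta_{x_j},\qquad \bar x_s=\sum_js_jx_j .$$

Let $\mathcal P_n$ be the set of probability measures on $\mathbb R^d$ with at most $n$ atoms. For $\mu\in\mathcal P_n$ and $a\in\mathbb R^d$, the softmax-weighted mean is
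$$A_\mu(a)=\frac{\int x\,e^{\langle x,a\rangle}\,d\mu(x)}{\int e^{\langle x,a\rangle}\,d\mu(x)} .$$
Finally, let $[m]=\{1,\dots,m\}$ and $\Phi(n,d,w)=n+nd/w+d\sqrt n$.

### 3.2 Conjoint attention layer

A head of width $w$ has a map $g(x)=Wx+b\in\mathbb R^w$, attention vectors $u',u\in\mathbb R^w$, and parameters $\epsilon,r_f\in(0,1)$. Its feature scores sum to one and satisfy
$$f_j\propto\exp\big(\mathrm{LeakyReLU}(\langle u',g(c)\rangle+\langle u,g(x_j)\rangle)\big).$$
The two strategies of [1] are
$$\alpha_j=r_ff_j+(1-r_f)s_j\quad(\textit{Implicit}),\qquad 
\alpha_j=\frac{f_js_j}{\sum_lf_ls_l}\quad(\textit{Explicit}).$$
The output of the head is
$$\sum_j\alpha_j\,g(x_j)+\frac{\epsilon}{|X|}\,g(c).\tag{1}$$
A layer concatenates $H$ heads with the same strategy, each with its own parameters. The bias $b$ amounts to appending a constant coordinate to the input of the layer in [1]. Without it, neighborhoods of zero vectors would have the same output for every size.

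Define the *profile* of a neighborhood to be $(c,X,\bar x_s)$ for the Implicit strategy and $(c,|X|,\mu_s)$ for the Explicit strategy. By (1), the output of every layer is a function of the profile. We call a layer *complete* if its output determines the profile. A complete layer thus separates every pair of neighborhoods that any layer with that strategy can separate. Let $H^*(n,d,w)$ be the least number of heads of width $w$ in a complete layer.

An Explicit profile need not determine $X$. The features $(c,c,y)$ with scores $(\frac14,\frac14,\frac12)$ and the features $(c,y,y)$ with scores $(\frac12,\frac14,\frac14)$ have the same profile. The proof of Corollary 1 in [1] takes colliding multisets to have different sizes, so for this strategy that corollary needs a restriction on the interventions.

## 4 Theoretical analysis

We first show when a CA layer must fail, and then show that a constant factor more heads is enough. All proofs are given in the appendix.

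**Theorem 1.** *Let $n\ge3$ and*
$$H<\max\Big\{\,n-1,\ \frac{(n-1)d}{w},\ d\Big\lfloor\sqrt{(n-1)/2}\Big\rfloor\Big\}.$$
*For every CA layer with $H$ heads of width $w$, there are two neighborhoods with different feature multisets and the same output. They can be chosen to have size $n$, the same central feature, and uniform structural scores.*

The first two terms are dimension counts of the kind used in [6, 7, 8]. For the third, we find an exponential sum with about $H/d$ terms that vanishes at the score vectors of all heads. Its square has about $(H/d)^2$ terms and vanishes there together with its gradient. The proof uses only that the score is continuous and piecewise affine in the neighbor's feature. It therefore also covers GAT [2], GATv2 [24] and dot-product attention with affine values.

Our main technical result is the matching upper bound. It needs no bound on the features or on the ratios of the weights.

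**Theorem 2.** *Let $n,d,w\ge1$.*

1. *If $H\ge32(n+d\sqrt n)$, then for Lebesgue almost every $(a_1,\dots,a_H)\in(\mathbb R^d)^H$, the map $\mu\mapsto(A_\mu(a_h))_{h\in[H]}$ is injective on $\mathcal P_n$.*
2. *If $H\ge32(n+d\sqrt n)+2n(d+1)/w$, then for almost every $(W_1,\dots,W_H)\in(\mathbb R^{w\times d})^H$, the map $\mu\mapsto(W_hA_\mu(a_h))_{h\in[H]}$ is injective on $\mathcal P_n$. Here $a_h$ is the first row of $W_h$.*

The difficulty is that the $d$ equations $A_\mu(a_h)=A_\nu(a_h)$ may impose only one condition on $a_h$, as they do for the square above. Suppose that a typical head is subject to $k$ conditions. We show that the relevant part of the pair $(\mu,\nu)$ then has only $O(k(n+d\sqrt n))$ degrees of freedom. Generic heads require order $kH$ degrees of freedom, so $k$ cancels.

A few auxiliary heads turn Theorem 2 into a statement about CA layers.

**Theorem 3.** *For either strategy and every $H\ge38\,\Phi(n,d,w)$, there is a complete CA layer with $H$ heads of width $w$.*

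In the 1-WL test, the initial color of a node is its feature. Each round replaces the color of $i$ by the pair consisting of that color and the multiset of colors in $\mathcal N_i$.

**Corollary 1.** *For $n\ge3$ and either strategy,*
$$\tfrac16\,\Phi(n,d,w)\ \le\ H^*(n,d,w)\ \le\ \lceil38\,\Phi(n,d,w)\rceil .$$
*Moreover, a CAT made of $L$ complete Implicit layers separates any two nodes that $L$ rounds of the 1-WL test separate. This holds simultaneously for all graphs with $|\mathcal N_i|\le n$, all features in $\Omega$, and all interventions. The same holds for Explicit layers if $\mathbf C_{ij}=\psi(x_i,x_j)$ for a fixed function $\psi$ of the input features.*

## 5 Discussions

### 5.1 Comparisons with earlier bounds

The table compares results for weighted multisets. Its first row is what the cited results give when applied to attention heads.

| Source | Heads sufficient | Heads necessary |
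|---|---|---|
| Finite witness theorem [10] and dimension counts [6, 8] | $O(nd)$ | $\Omega(n+nd/w)$ |
| This paper | $O(n+nd/w+d\sqrt n)$ | $\Omega(n+nd/w+d\sqrt n)$ |

For example, if $d=w=n$, the earlier bounds leave the range from $n$ to $n^2$, and the true order is $n^{3/2}$.

Width can be traded for heads until $w$ reaches $\min\{d,\sqrt n\}$. Beyond this point, more width saves at most a constant factor. At $w=\min\{d,\lceil\sqrt n\rceil\}$, a complete layer can have $O(n+d\sqrt n)$ heads and total output dimension $O(nd)$. By Theorem 1, both orders are optimal.

### 5.2 Potential limitations

First, the constants are not optimized. Our explicit bound is below $2n(d+1)+1$ only when $d$ and $\sqrt n$ are both at least a few tens. Second, the results concern exact real arithmetic, and make no claim about conditioning or training. Third, Theorem 1 concerns one layer with affine values. It does not cover nonlinear value maps, or several layers used to simulate one round. Finally, Theorem 3 uses bounded features to keep LeakyReLU on its linear branch, although Theorem 2 holds on all of $\mathbb R^d$.

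## 6 Conclusion

We have shown that $\Theta(n+nd/w+d\sqrt n)$ heads are necessary and sufficient for a CA layer to reach its full separating power on real features. The sharp constants and the stability of the inverse map remain open.

## Appendix A. Proof of Theorem 1

We use the following standard fact.

> $(*)$ If $O\subset\mathbb R^e$ is open and nonempty and $m<te$, then every continuous symmetric map $O^t\to\mathbb R^m$ identifies two different multisets of size $t$.

To see this, restrict the map to a product of $t$ disjoint balls and apply invariance of domain.

Take uniform structural scores, and fix a central feature $c$ in the interior of $\Omega$.

If $Hw<(n-1)d$, apply $(*)$ to the output as a function of the other $n-1$ features.

If $H<n-1$, take these features to be $c+\tau_jv$ on a short open segment through $c$. By (1), the output of each head is determined by the single number $\sum_j\alpha_j\tau_j$, where $\tau_j=0$ for the center. Apply $(*)$ with $e=1$ to these $H$ numbers.

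Now suppose $H<td$, where $t=\lfloor\sqrt{(n-1)/2}\rfloor$. With $c$ fixed, the score of each head before the softmax is affine on either side of some hyperplane. Choose a ball in $\Omega$, with center $x_0$ and radius $2\delta$, that misses these hyperplanes. On this ball the score of head $h$ is $\langle x,a_h\rangle+\beta_h$ for some $a_h$ and $\beta_h$.

For a multiset $S$, put $E_S(a)=\sum_{y\in S}e^{\langle y,a\rangle}$. By $(*)$, there are multisets $S\ne S'$, each of $t$ vectors of norm less than $\delta$, such that $E_S-E_{S'}$ vanishes at $a_1,\dots,a_H$. It also vanishes at $0$.

Let $Z$ consist of the points $x_0+y+y'$, with $(y,y')$ running over $S\times S$ and then over $S'\times S'$. Let $Z'$ consist of two copies of the points $x_0+y+y'$ with $(y,y')\in S\times S'$. Both multisets have $2t^2\le n-1$ elements and lie in the chosen ball, and
$$E_Z(a)-E_{Z'}(a)=e^{\langle x_0,a\rangle}\big(E_S(a)-E_{S'}(a)\big)^2 .$$
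Distinct exponentials are linearly independent, so this function is not zero and $Z\ne Z'$. The function and its gradient vanish at $0,a_1,\dots,a_H$.

Add $n-2t^2\ge1$ copies of $c$ to each multiset. Equality of the values at $a_h$ makes the softmax denominators of head $h$ equal. Equality of the gradients at $a_h$ then makes the sums $\sum_jf_jx_j$ equal. Equality of the gradients at $0$ makes the ordinary means equal. Hence (1) is the same for the two neighborhoods, under either strategy. $\square$

## Appendix B. Proof of Theorem 2

### B.1 Exponential derivations

An *E-derivation* is an additive map $\partial:\mathbb R\to\mathbb R$ with $\partial(tt')=t\,\partial t'+t'\,\partial t$ and $\partial e^t=e^t\,\partial t$. We apply it to vectors coordinatewise. E-derivations form a real vector space $\mathcal D$, which is closed under commutators. For $t\in\mathbb R$, let $\mathrm dt$ be the linear form $\partial\mapsto\partial t$ on $\mathcal D$.

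For a finite set $B\subset\mathbb R$, define
$$\operatorname{rk}(B)=\dim\operatorname{span}\{\mathrm dt:t\in B\},\qquad \operatorname{rk}(B'\mid B)=\operatorname{rk}(B\cup B')-\operatorname{rk}(B).$$
In this notation, a vector or matrix stands for its set of entries. Let $\mathcal D_B$ be the space of E-derivations that vanish on $B$, and let $\mathbb K_B$ be their common kernel. It is a field that contains $B$ and is closed under $\exp$.

By linear algebra, $t\in\mathbb K_B$ if and only if $\operatorname{rk}(t\mid B)=0$. Also, if $\operatorname{rk}(t_1,\dots,t_m\mid B)=m$, there are *dual derivations* $\partial_i\in\mathcal D_B$ with $\partial_it_j=\delta_{ij}$.

We use two published results.

**Fact 1** (Wilkie; Kirby [21, Theorem 1.1]). *A real number lies in $\mathbb K_B$ if and only if it is a coordinate of a real solution, with nonzero Jacobian determinant, of a square system of equations built from the unknowns, integers and elements of $B$ by addition, multiplication and $\exp$.*

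**Fact 2** (Ax [20, Theorem 3]; see [21, Corollary 5.2]). *If $y_1,\dots,y_m\in\mathbb R$ are $\mathbb Q$-linearly independent modulo $\mathbb K_B$, then*
$$\operatorname{trdeg}_{\mathbb K_B}\mathbb K_B(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})\ \ge\ m+\operatorname{rk}(y_1,\dots,y_m\mid B).$$

Call $t\in\mathbb R^m$ *generic* if $\operatorname{rk}(t)=m$. Almost every tuple is generic. Indeed, by Fact 1, the set of tuples with $t_i\in\mathbb K_{\{t_1,\dots,t_{i-1}\}}$ is a countable union of projections of $\sigma$-compact sets, so it is Borel. Its sections in the coordinate $t_i$ are countable, because nonsingular solutions are isolated. By Fubini's theorem it is a null set.

An *exponential polynomial over $\mathbb K_B$* will mean a finite sum $\sum_iQ_i(a)e^{\langle\xi_i,a\rangle}$, where the $Q_i$ are polynomials over $\mathbb K_B$ and the $\xi_i$ have entries in $\mathbb K_B$.

**Lemma 1.** *If $t\in\mathbb R^m$ and $\operatorname{rk}(t\mid B)=m$, then no nonzero exponential polynomial over $\mathbb K_B$ vanishes at $t$.*

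*Proof.* If $E(t)=0$, applying the dual derivations shows that the partial derivatives of $E$ vanish at $t$. These are again exponential polynomials over $\mathbb K_B$. By induction all derivatives vanish at $t$, so the analytic function $E$ is zero. $\square$

**Lemma 2.** *Let $B_1\subset\mathbb K_B$ be finite and $m=\operatorname{rk}(B\mid B_1)$. There are $t_1,\dots,t_m\in B$ and $\partial_1,\dots,\partial_m\in\mathcal D_{B_1}$ with $\partial_it_j=\delta_{ij}$ and $\partial_i\mathbb K_B\subset\mathbb K_B$.*

*Proof.* Choose $t_j\in B$ whose differentials form a basis of the span of $\mathrm dB$ modulo that of $\mathrm dB_1$, and take dual derivations. Let $\partial\in\mathcal D_B$. The commutator $[\partial,\partial_i]$ vanishes on $B_1$ and on each $t_j$. It therefore vanishes on $B$, and hence on $\mathbb K_B$. For $t\in\mathbb K_B$ we get $\partial\partial_it=\partial_i\partial t=0$. Thus $\partial_it\in\mathbb K_B$. $\square$

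The next lemma limits the linear relations among the exponentials of a vector that is subject to few conditions.

**Lemma 3.** *Write $\mathbb K=\mathbb K_B$. Let $0\le k\le d$, let $a\in\mathbb R^d$ satisfy $\operatorname{rk}(a\mid B)\ge d-k$, and put*
$$V=\{\xi\in\mathbb K^d:\langle\xi,a\rangle\in\mathbb K\}.$$
*Then $\dim_{\mathbb K}V\le k$. Suppose further that $\Lambda_0\subset\Lambda\subset\mathbb K^d$ are finite-dimensional $\mathbb Q$-spaces with $\Lambda\cap V\subset\Lambda_0$. Put $\mathbb L=\mathbb K(e^{\langle\xi,a\rangle}:\xi\in\Lambda_0)$. Then:*

*(a) Some $d-k$ coordinates of $a$ are linearly independent over $\mathbb L$.*

*(b) There is a $\mathbb Q$-space $\Lambda_1$ with $\Lambda_0\subset\Lambda_1\subset\Lambda$ and $\dim_{\mathbb Q}(\Lambda_1/\Lambda_0)\le k$ that has the following property. If $\xi_1,\xi_2,\ldots\in\Lambda$ are distinct modulo $\Lambda_1$, then the numbers $e^{\langle\xi_i,a\rangle}$ are linearly independent over $\mathbb L(a)$.*

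*Proof.* Each $\xi\in V$ gives a relation $\sum_\ell\xi_\ell\,\mathrm da_\ell=0$ modulo $\mathrm dB$. Vectors in $\mathbb K^d$ that are independent over $\mathbb K$ are independent over $\mathbb R$. Hence $\dim_{\mathbb K}V\le k$.

Let $\Lambda'$ be $\Lambda_0$ or $\Lambda$. Choose a $\mathbb Q$-basis $\xi_1,\dots,\xi_m$ of $\Lambda'$ modulo $\Lambda\cap V$. The numbers $y_i=\langle\xi_i,a\rangle$ lie in $\mathbb K(a)$ and satisfy the hypothesis of Fact 2. By Lemma 1, some $\operatorname{rk}(a\mid B\cup y)$ coordinates of $a$ are algebraically independent over $\mathbb K_{B\cup y}$, a field that contains $\mathbb K(y,e^y)$. Since $\operatorname{rk}(y\mid B)+\operatorname{rk}(a\mid B\cup y)\ge d-k$, we obtain
$$\operatorname{trdeg}_{\mathbb K}\mathbb K\big(a,\ e^{\langle\xi,a\rangle}:\xi\in\Lambda'\big)\ \ge\ \dim_{\mathbb Q}\frac{\Lambda'}{\Lambda\cap V}+d-k.\tag{2}$$

Put $m_0=\dim_{\mathbb Q}\Lambda_0/(\Lambda\cap V)$. We have $e^{\langle\xi,a\rangle}\in\mathbb K$ for $\xi\in V$, so $\operatorname{trdeg}_{\mathbb K}\mathbb L\le m_0$. Inequality (2) for $\Lambda_0$ now gives $\operatorname{trdeg}_{\mathbb L}\mathbb L(a)\ge d-k$, which proves (a).

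Let $\mathbb M=\mathbb L(a,\ e^{\langle\xi,a\rangle}:\xi\in\Lambda)$. Since $\operatorname{trdeg}_{\mathbb K}\mathbb L(a)\le m_0+d$, inequality (2) for $\Lambda$ gives
$$\tau:=\operatorname{trdeg}_{\mathbb L(a)}\mathbb M\ \ge\ \dim_{\mathbb Q}(\Lambda/\Lambda_0)-k .$$
Choose a transcendence basis $\eta_1,\dots,\eta_\tau$ of $\mathbb M$ over $\mathbb L(a)$ among the $e^{\langle\xi,a\rangle}$. On $\mathbb L(a)(\eta_1,\dots,\eta_\tau)$, take the valuation that is trivial on $\mathbb L(a)$ and sends $\eta_i$ to the $i$th basis vector of $\mathbb Z^\tau$, ordered lexicographically. Extend it to a valuation $\operatorname{val}$ on $\mathbb M$. The extension of fields is algebraic, so the values lie in $\mathbb Q^\tau$.

The map $\xi\mapsto\operatorname{val}(e^{\langle\xi,a\rangle})$ is additive, hence $\mathbb Q$-linear. It maps $\Lambda$ onto $\mathbb Q^\tau$ and vanishes on $\Lambda_0$. Its kernel $\Lambda_1$ thus satisfies $\dim_{\mathbb Q}(\Lambda_1/\Lambda_0)\le k$. Elements with distinct valuations are linearly independent over a trivially valued subfield, which proves (b). $\square$

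### B.2 Proof of part 1

We prove injectivity for every generic tuple $(a_1,\dots,a_H)$. For a finite set $B$, let
$$k_h(B)=d-\operatorname{rk}(a_h\mid B).$$
This counts the conditions that $B$ imposes on $a_h$. From $Hd\le\operatorname{rk}(B)+\sum_h\operatorname{rk}(a_h\mid B)$ we get
$$\sum_{h}k_h(B)\le\operatorname{rk}(B)\le|B|.\tag{3}$$
Set
$$\rho=\sqrt n,\qquad M=\lfloor10n+11d\rho\rfloor,\qquad R=6(d+2)\rho .$$
Then $2M+R\le32n+28d\rho<H$.

Suppose that $\mu\ne\nu$ in $\mathcal P_n$ satisfy $A_\mu(a_h)=A_\nu(a_h)$ for all $h$. Let $x_1,\dots,x_N$ be the distinct atoms of $\mu+\nu$, so that $N\le2n$. Let $p_j$ and $q_j$ be the masses of $x_j$ under $\mu$ and $\nu$. For $I\subset[N]$, put
$$F_I(a)=\sum_{j\in I}p_je^{\langle x_j,a\rangle},\qquad G_I(a)=\sum_{j\in I}q_je^{\langle x_j,a\rangle},$$
and write $F=F_{[N]}$ and $G=G_{[N]}$. Since $F(0)=G(0)=1$ and $\mu\neq\nu$, the ratio $F/G$ is not constant. Define
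$$\lambda_h=\frac{F(a_h)}{G(a_h)},\qquad z_{hj}=(p_j-\lambda_hq_j)e^{\langle x_j,a_h\rangle},\qquad z_{hI}=\sum_{j\in I}z_{hj}.$$
The definition of $\lambda_h$ and the equality of the weighted means give
$$\sum_jz_{hj}=0,\qquad\sum_jz_{hj}x_j=0.\tag{4}$$
Let $\partial\in\mathcal D$ vanish on all $p_j$ and $q_j$, and apply it to the first equation in (4). By the second equation, the term containing $\partial a_h$ drops out. This leaves
$$G(a_h)\,\partial\lambda_h=\sum_{j=1}^Nz_{hj}\langle\partial x_j,a_h\rangle.\tag{5}$$

A nonempty set $I\subset[N]$ is *small* if $|I|\le\rho$. It *cancels at $h$* if $z_{hI}=0$, that is, if $(F_I(a_h),G_I(a_h))$ is parallel to $(\lambda_h,1)$. Two nonempty sets $I,I'$ have the same *type* if $F_IG_{I'}-F_{I'}G_I\equiv0$. This is an equivalence relation, because $(F_I(a),G_I(a))\ne(0,0)$ for all real $a$. Sets of the same type cancel at the same heads. For sets of different types, Lemma 1 applied to $F_IG_{I'}-F_{I'}G_I$ gives the following.

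> $(\dagger)$ If $I$ and $I'$ have different types and both cancel at $h$, then $k_h(B)\ge1$ for every $B$ that contains $p_j,q_j,x_j$ for all $j\in I\cup I'$.

**Step 1: removing a part that cancels at almost all heads.** We construct $J\subset[H]$ and disjoint, possibly empty sets $I_0,T\subset[N]$ with $|I_0|\le\rho$. Let $B_0$ consist of all the nonzero masses, of which there are at most $2n$, and the entries of $x_j$ for $j\in I_0$. Let $B$ consist of $B_0$ and the entries of $x_j$ for $j\in T$. We require:

- **(P1)** $|J|>M+R$.
- **(P2)** For every small $I\subset T$, there are more than $M$ heads in $J$ at which $I$ does not cancel.
- **(P3)** For $h\in J$ and $\partial\in\mathcal D_{B_0}$, we have $G(a_h)\,\partial\lambda_h=\sum_{j\in T}z_{hj}\langle\partial x_j,a_h\rangle$. In particular, $\lambda_h\in\mathbb K_B$.
- **(P4)** $k_h(B)\ge1$ for all $h\in J$.

If (P2) holds for $J=[H]$ and $T=[N]$, take these sets and $I_0=\emptyset$. Then (P1) is clear and (P3) is (5). Property (P4) follows from Lemma 1 applied to $F-\lambda_hG$.

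Otherwise, some small set $I_0$ cancels at $H-M$ or more heads. Let $J$ be the set of these heads, so that (P1) holds. Let $D\supset I_0$ be a maximal set of the same type as $I_0$, and let $T=[N]\setminus D$. No nonempty $I\subset T$ has the type of $I_0$, since $D\cup I$ would then have that type too. By $(\dagger)$ and (3), a small $I\subset T$ cancels at no more than $2(d+2)\rho\le R$ heads in $J$. This proves (P2).

For (P3), expand the identity $F_DG_{I_0}-G_DF_{I_0}\equiv0$. For each $\xi\in\mathbb R^d$ it gives
$$\sum_{\substack{j\in D,\ i\in I_0\\ x_j+x_i=\xi}}(p_jq_i-q_jp_i)=0 .$$
Let $\partial\in\mathcal D_{B_0}$ and $h\in J$. In every term of this sum, $\partial\xi=\partial x_j$. Multiply by $e^{\langle\xi,a_h\rangle}\langle\partial\xi,a_h\rangle$, sum over $\xi$, and use $F_{I_0}(a_h)=\lambda_hG_{I_0}(a_h)$. The result is
$$G_{I_0}(a_h)\sum_{j\in D}z_{hj}\langle\partial x_j,a_h\rangle=0 .$$
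Here $G_{I_0}(a_h)\ne0$, since otherwise $F_{I_0}(a_h)$ would vanish as well. So (5) gives (P3).

Finally, for $h\in J$, both $F_{I_0}-\lambda_hG_{I_0}$ and $F_T-\lambda_hG_T$ are exponential polynomials over $\mathbb K_B$. Both vanish at $a_h$, because $I_0$, $D$ and $[N]$ cancel at $h$. If both were identically zero, then $F_D-\lambda_hG_D$ would be too, as $D$ has the type of $I_0$. This would make $F/G$ constant. So Lemma 1 gives (P4).

**Step 2: grouping the atoms.** Let $k$ be the $(M+1)$st largest of the numbers $k_h(B)$, $h\in J$. By (P4) and (3),
$$1\le k\le d,\qquad\operatorname{rk}(B)\ge(M+1)k.\tag{6}$$
The set $J'=\{h\in J:k_h(B)\le k\}$ omits at most $M$ elements of $J$. The rest of the proof contradicts (6).

Write $\mathbb K=\mathbb K_B$. For $h\in J'$, let $V_h$ be the space $V$ of Lemma 3 for $a=a_h$. Its real span has dimension at most $k$. A $k\times d$ matrix is injective on such a subspace for an open dense set of matrices. We can therefore choose $\Pi\in\mathbb Q^{k\times d}$ that is injective on every $V_h$, $h\in J'$.

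Let $\mathbb F\subset\mathbb K$ be the field generated by the entries of $\Pi x_j$, $j\in T$. Let $Y\subset\mathbb K^d$ be the $\mathbb F$-span of the $x_j$, $j\in T$. (Its dimension over $\mathbb F$ may exceed $d$.) The map $\Pi:Y\to\mathbb F^k$ is $\mathbb F$-linear, so
$$\dim_{\mathbb F}(Y\cap V_h)\le k\qquad(h\in J').\tag{7}$$

For an $\mathbb F$-subspace $U\subset Y$, let $\kappa(U)$ be the number of cosets of $U$ that contain some $x_j$ with $j\in T$. Fix $U$ minimizing $\kappa(U)+\rho\dim_{\mathbb F}U$. Comparing with the zero subspace, and with any $\mathbb F$-subspace $U'$ between $U$ and $Y$, we get
$$\dim_{\mathbb F}U\le2\rho,\qquad \kappa(U)-\kappa(U')\le\rho\dim_{\mathbb F}(U'/U).\tag{8}$$
Partition $T$ into *classes* according to the coset $x_j+U$. For each class $I$, fix one of its atoms and call it $x_I$.

**Step 3: choosing two heads.** We claim that there are $h,h'\in J'$, possibly equal, such that at most $4\rho$ classes cancel at both.

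For a head $h$, sort the classes that cancel at $h$ by type. Let $m_1\ge m_2\ge\cdots$ be the numbers of classes of each type, padded with zeros. Call $h$ *mixed* if $m_2+m_3+\cdots\ge2\rho$. In that case
$$m_1+m_3+\cdots\ \ge\ m_2+m_4+\cdots\ \ge\ \rho .$$
So the classes that cancel at a mixed head split into two groups with no type in common, each containing at least $\rho$ classes.

Select each class independently with probability $1/\rho$. Let $B^*$ consist of $p_j,q_j,x_j$ for all $j$ in selected classes. Its expected size is at most $(d+2)N/\rho\le2(d+2)\rho$. For a mixed head, both groups contain a selected class with probability at least $(1-e^{-1})^2>1/3$, and then $k_h(B^*)\ge1$ by $(\dagger)$. Taking expectations in (3) shows that at most $R$ heads are mixed.

By (P1), $|J'|>R$, so some $h\in J'$ is not mixed. If $m_1<2\rho$ for this head, take $h'=h$. Otherwise, one of the $m_1$ classes of the first type has at most $N/(2\rho)\le\rho$ elements. By (P2), there is $h'\in J'$ at which it does not cancel. No class of its type cancels at $h'$, so fewer than $2\rho$ classes cancel at both heads. This proves the claim.

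**Step 4: bounding the rank of $B$.** Let $B_1$ consist of $B_0$, the numbers $\lambda_h$ and $\lambda_{h'}$, the entries of $\Pi x_j$ for $j\in T$, and the entries of an $\mathbb F$-basis of $U$. Then $B_1\subset\mathbb K$, and
$$|B_1|\le2n+2+2kn+3d\rho.\tag{9}$$

Let $m=\operatorname{rk}(B\mid B_1)$, and take $t_i$ and $\partial_i$, $i\in[m]$, from Lemma 2. Each $\partial_i$ vanishes on $\mathbb F$ and on a basis of $U$, hence on $U$. Thus $\partial_ix_j=\partial_ix_I\in\mathbb K^d$ whenever $j$ lies in the class $I$. No $t_i$ lies in $B_0$, so each is an entry of some $x_j$ with $j\in T$. The $m$ tuples $(\partial_ix_I)_I$ are therefore linearly independent. Let $\mathcal T$ be their span over $\mathbb K$. By (P3), every $(v_I)_I\in\mathcal T$ satisfies
$$\sum_Iz_{hI}\langle v_I,a_h\rangle=0,\tag{10}$$
and likewise for $h'$.

Let $\mathcal I$ be the set of classes that do not cancel at $h$. We bound the dimension of the projection of $\mathcal T$ to the coordinates indexed by $\mathcal I$. Apply Lemma 3 to $a_h$ with
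$$\Lambda=\operatorname{span}_{\mathbb Q}\{x_j:j\in T\},\qquad\Lambda_0=\Lambda\cap\big(U+(Y\cap V_h)\big).$$
We obtain a field $\mathbb L$ and a space $\Lambda_1$. Put
$$U'=U+(Y\cap V_h)+\operatorname{span}_{\mathbb F}\Lambda_1 .$$
By (7) and Lemma 3(b), $\dim_{\mathbb F}(U'/U)\le2k$. Let $\kappa'$ be the number of cosets of $U'$ that contain some $x_I$ with $I\in\mathcal I$. Then $\kappa(U')\le\kappa'+\kappa(U)-|\mathcal I|$, so (8) gives
$$|\mathcal I|-\kappa'\le2k\rho .$$

Differences of atoms within a class lie in $\Lambda_0$. Hence, for $I\in\mathcal I$, we have $z_{hI}=\gamma_Ie^{\langle x_I,a_h\rangle}$ with $\gamma_I\in\mathbb L\setminus\{0\}$. Consider the $\mathbb L$-linear map
$$\Psi:(\mathbb L^d)^{\mathcal I}\to\mathbb R,\qquad(v_I)\mapsto\sum_{I\in\mathcal I}z_{hI}\langle v_I,a_h\rangle .$$
Its image contains every product of a coordinate of $a_h$ with a number $e^{\langle x_I,a_h\rangle}$, $I\in\mathcal I$. By Lemma 3(a), some $d-k$ of these coordinates are linearly independent over $\mathbb L$. By Lemma 3(b) and $\Lambda_1\subset U'$, some $\kappa'$ of these exponentials are linearly independent over $\mathbb L(a_h)$. The corresponding $(d-k)\kappa'$ products are therefore linearly independent over $\mathbb L$, and
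$$\dim_{\mathbb L}\ker\Psi\le d(|\mathcal I|-\kappa')+k\kappa'\le2kd\rho+2kn .$$

By (10), the projection of $\mathcal T$ lies in $\ker\Psi$. Vectors over $\mathbb K$ that are independent over $\mathbb K$ remain so over $\mathbb L$. The projection thus has $\mathbb K$-dimension at most $2kd\rho+2kn$.

The same bound holds for $h'$. By Step 3, at most $4\rho$ classes are covered by neither projection, so
$$m\le4kd\rho+4kn+4d\rho .$$
Together with (9) and $k\ge1$, this gives
$$\operatorname{rk}(B)\le|B_1|+m\le2n+2+6kn+7d\rho+4kd\rho\le k(10n+11d\rho)<k(M+1).$$
This contradicts (6). $\square$

### B.3 Proof of part 2

Let the $Hwd$ entries of $W_1,\dots,W_H$ form a generic tuple, and suppose that $\mu\ne\nu$ have the same image. Define $F$ and $G$ as above. Let $B$ consist of the nonzero masses and the entries of all atoms, so that $|B|\le2n(d+1)$. Put $\Delta_h=A_\mu(a_h)-A_\nu(a_h)$. By assumption, $W_h\Delta_h=0$.

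The first row of this equation says that the exponential polynomial
$$\langle a,\ G(a)\nabla F(a)-F(a)\nabla G(a)\rangle$$
vanishes at $a_h$. It is not identically zero, since otherwise $F/G$ would be constant along every ray from the origin, and hence constant. By Lemma 1, $\operatorname{rk}(a_h\mid B)\le d-1$.

The entries of $\Delta_h$ lie in $\mathbb K_{B\cup a_h}$, and every other row of $W_h$ is orthogonal to $\Delta_h$. If $\Delta_h\ne0$, each such row has rank at most $d-1$ over $B\cup a_h$, again by Lemma 1. In that case $\operatorname{rk}(W_h\mid B)\le wd-w$.

Since $Hwd\le|B|+\sum_h\operatorname{rk}(W_h\mid B)$, at most $2n(d+1)/w$ heads have $\Delta_h\ne0$. At least $32(n+d\sqrt n)$ heads therefore have $\Delta_h=0$. Their vectors $a_h$ form a generic tuple, which contradicts what was proved in B.2. $\square$

## Appendix C. Proof of Theorem 3

We first use $1+3\lceil d/w\rceil$ auxiliary heads with $u=u'=0$, for which $f_j=1/|X|$. Let $e_1$ be the first basis vector of $\mathbb R^w$.

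One auxiliary head has $W=0$ and $b=e_1$. Its output $(1+\epsilon/|X|)e_1$ determines $|X|$.

Next, split the $d$ coordinates into $\lceil d/w\rceil$ blocks of size at most $w$. For each block, let $W$ be the projection onto it, padded with zero rows, and let $b=0$. Use three heads with $(\epsilon,r_f)=(\frac13,\frac13),(\frac23,\frac13),(\frac13,\frac23)$. Writing $\bar x$ for the mean of $X$, their outputs are
$$W\Big(\bar x_s+r_f(\bar x-\bar x_s)+\frac{\epsilon\,c}{|X|}\Big)\quad(\text{Implicit}),\qquad 
W\Big(\bar x_s+\frac{\epsilon\,c}{|X|}\Big)\quad(\text{Explicit}).$$
These expressions are affine in $(\epsilon,r_f)$, and the three parameter pairs are affinely independent. The auxiliary heads therefore determine $|X|$, $c$ and $\bar x_s$.

Since
$$32(n+d\sqrt n)+\frac{2n(d+1)}w+1+3\Big\lceil\frac dw\Big\rceil\le38\,\Phi(n,d,w),$$
enough heads remain for part 2 of Theorem 2. Give them the matrices $W_h$ from that theorem, any $\epsilon$ and $r_f$, and
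$$u=e_1,\qquad u'=0,\qquad b=\beta e_1,\qquad\text{where }\beta>\max_h\sup_{x\in\Omega}|\langle x,a_h\rangle| .$$
The argument of LeakyReLU is then positive, so $f_j\propto e^{\langle x_j,a_h\rangle}$. Apart from terms determined by $|X|$, $c$ and $\bar x_s$, the output of head $h$ is $r_fW_hA_{\mu_X}(a_h)$ for the Implicit strategy and $W_hA_{\mu_s}(a_h)$ for the Explicit strategy.

By Theorem 2, these outputs determine $\mu_X$ and $\mu_s$, respectively. Since $\mu_X$ and $|X|$ determine $X$, the profile is determined in both cases. $\square$

## Appendix D. Proof of Corollary 1

The upper bound on $H^*$ is Theorem 3. For the lower bound, note that the two neighborhoods in Theorem 1 have different profiles under both strategies. For $n\ge3$, we have $n-1\ge2n/3$. The integer $t=\lfloor\sqrt{(n-1)/2}\rfloor\ge1$ satisfies $n\le2(t+1)^2\le8t^2$. Theorem 1 therefore gives
$$\Phi(n,d,w)\le\Big(\tfrac32+\tfrac32+\sqrt8\Big)H^*\le6H^* .$$

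The outputs (1) are bounded uniformly over all neighborhoods and interventions. Theorem 3 can thus be applied layer by layer, each time to a ball containing all outputs of the previous layer.

Let $\mathbf h_i^l$ be the representation of node $i$ after $l$ layers. We show by induction that it determines the color of $i$ after $l$ rounds, through a function that does not depend on the graph. This is clear for $l=0$.

For a complete Implicit layer, $\mathbf h_i^{l+1}$ determines $\mathbf h_i^l$ and the multiset of the $\mathbf h_j^l$, $j\in\mathcal N_i$. By the induction hypothesis, it determines the next color of $i$.

For a complete Explicit layer, $\mathbf h_i^{l+1}$ determines $\mathbf h_i^l$, $|\mathcal N_i|$ and $\mu_s$. By the induction hypothesis, each $\mathbf h_j^l$ determines the input feature $x_j$. The factor $e^{\psi(x_i,x_j)}$ is therefore known at every atom of $\mu_s$. Dividing by this factor and normalizing recovers $\mu_X$, and hence the multiset. The induction then proceeds as before. $\square$
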